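# A sharp noise threshold for posterior sampling in sparse linear regression with sublinear sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with $k=n^\alpha$ expected nonzero entries from a finite alphabet and only $m=\delta k$ Gaussian measurements. The signal cannot be recovered unless the noise variance $\Delta_n$ is polynomially small. We ask whether its posterior can nevertheless be sampled. The answer changes at $\Delta_n^*=s_{\min}^2/(2\log(n/k))$, where $s_{\min}$ is the smallest nonzero magnitude in the alphabet. Above $\Delta_n^*$, we give a polynomial-time sampler with any prescribed inverse-polynomial error in total variation. Below $\Delta_n^*$, the posterior shatters, local Markov chains are trapped for exponential time, and noise-stable algorithms cannot find even one typical point. The log-partition function can be computed to within $O(\log n)$ on both sides. The results hold for all $\alpha\in(0,1)$ and $\delta>0$.

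## 1 Introduction

Sparse linear models are used in compressed sensing, variable selection and coding. When the observations determine the signal, a point estimate is an adequate summary. When they do not, a Bayesian reports the posterior distribution, which in high dimension is usually accessed through samples.

Truong (2023) studied a model in which the sparsity $k$ and the number of observations $m$ are both of order $n^\alpha$, the nonzero entries come from a finite alphabet, and the noise variance $\Delta_n$ may depend on $n$. That paper concerns the mutual information and the mean-square error, and its main theorem assumes $\Delta_n=\Omega(1)$. Under this assumption the observations carry $O(k)$ nats, whereas the signal has entropy about $k\log(n/k)$. The posterior is therefore spread over a vast number of sparse vectors.

This suggests two questions. Can such a posterior be sampled efficiently? If so, how far can $\Delta_n$ be lowered? We answer both.

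### 1.1 Related Papers

Reeves, Xu and Zadik (2019) located the all-or-nothing threshold for recovering a binary signal. When $m=\delta k$, their threshold corresponds to $\Delta_n=n^{-2(1-\alpha)/\delta+o(1)}$. Luneau, Barbier and Macris (2020) treated discrete priors with $m$ of order $k\log(n/k)$ and found that the largest amplitudes are recovered first. Takeuchi (2024) analysed message passing on the same scale. Gamarnik and Zadik (2022) proved an overlap gap relative to the planted signal. Obuchi et al. (2018) used the replica method to predict glassy transitions in subset selection with proportional dimensions.

Known posterior samplers need more observations than we have. Yang, Wainwright and Jordan (2016) analyse a Metropolis chain for a truncated prior under high or low signal conditions. Montanari and Wu (2024) and Cui, Yu and Liu (2024) take $m$ at least proportional to $n$. For a Gaussian slab at every noise level, Kumar, Sarkar, Tian and Zhu (2025) need $m\gtrsim k^3\log^3n$, which they improved in 2026 to $m\gtrsim k^{3/2}\log^2n+k\log^3n$. We know of no published sampler for $m=O(k)$, $k=o(n)$ and bounded noise variance, and of no sharp sampling threshold at sublinear sparsity.

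For spin glasses, total variation samplers were obtained by Huang, Montanari and Pham (2024), Davies et al. (2026) and Li (2026), among others. Ghio et al. (2024) predict that sequential and diffusion samplers often fail strictly before the measure shatters. In our model a sequential sampler reaches the shattering point, provided that it reveals the smallest amplitudes last.

Our proofs use three earlier ideas.

- The second moment method conditioned on message passing iterates is due to Bolthausen (2019). It rests on the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011).
- The backtracking walk is due to Sinclair and Jerrum (1989). Rohatgi et al. (2025) analysed it with average-case errors.
- Obstructions to stable samplers go back to El Alaoui, Montanari and Sellke (2022). The closest example is the perceptron result of El Alaoui and Gamarnik (2024). We use the conditional overlap gap argument of Huang and Sellke (2025).

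### 1.2 Contributions

- We show that the posterior shatters when $\Delta_n\le(1-\kappa)\Delta_n^*$, and that the corresponding gap in distances is absent when $\Delta_n\ge(1+\kappa)\Delta_n^*$. The threshold does not depend on $\delta$, and it depends on the law of the nonzero entries only through $s_{\min}$.
- Below the threshold, we rule out local chains and stable algorithms. The latter include maps that are $o(\sqrt k)$-Lipschitz in the observations and polynomials of degree $o(k/\log n)$, with arbitrary preprocessing of the matrix.
- Above the threshold, we give a polynomial-time sampler in total variation. This covers every $\Delta_n=\Omega(1)$.
- We approximate the partition function within a polynomial factor, even at polynomially small noise inside the shattered phase.

### 1.3 Paper Organization

Section 2 defines the model. Section 3 proves the shattering transition and its consequences. Section 4 presents the sampler and its analysis. Section 5 evaluates the threshold in an example. Three auxiliary proofs are in the appendices.

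## 2 Problem Settings

### 2.1 Problem settings

Fix $\alpha\in(0,1)$ and $\delta>0$, and put $k=n^\alpha$ and $m=\lceil\delta k\rceil$. We observe $A\in\mathbb R^{m\times n}$ and
$$Y=AS+\sqrt{\Delta_n}\,W. \tag{1}$$
The assumptions are as follows.

1. $A,S,W$ are independent, the $A_{ij}$ are i.i.d. $\mathcal N(0,1/m)$, and $W\sim\mathcal N(0,I_m)$.
2. The $S_i$ are i.i.d. with law $\tilde P_0=(1-k/n)\delta_0+(k/n)P_0$. Here $P_0$ is a fixed law with finitely many atoms, none of them at zero.
3. $\Delta_n\ge n^{-\beta}$ for a fixed $0<\beta<2(1-\alpha)/\delta$.

Assumption 3 keeps the capacity of the observations below the entropy of the signal.

Let $\mathcal X$ be the support of $\tilde P_0$, let $P=\tilde P_0^{\otimes n}$, and let $\phi_v$ be the density of $\mathcal N(0,vI_m)$. The posterior and the partition function are
$$\mu(x)=\frac{P(x)\phi_{\Delta_n}(Y-Ax)}{\mathcal Z},\qquad \mathcal Z=\sum_{x\in\mathcal X^n}P(x)\phi_{\Delta_n}(Y-Ax). \tag{2}$$
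Algorithms know the model parameters. We charge unit cost for real arithmetic, elementary functions, rounding and biased coin tosses.

### 2.2 Notations

Let $s_{\min}$ and $s_{\max}$ be the smallest and largest magnitudes of the atoms of $P_0$. Let $\bar p=P_0(|s|=s_{\min})$, and let $s_{\rm gap}$ be the least distance between distinct points of $\mathcal X$. We write
$$\epsilon=\frac kn,\qquad L=\log\frac nk,\qquad \Delta=\Delta_n,\qquad \Delta_n^*=\frac{s_{\min}^2}{2L}. \tag{3}$$

The transpose of $A$ is $A^*$, the Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. The number $\kappa\in(0,1)$ is fixed and $n$ is large. Positive constants $c,C$ may depend on $\alpha,\delta,\beta,\kappa,P_0$ and may change from line to line. An event is *negligible* if its measure is $O(n^{-D})$ for every $D$.

## 3 Fundamental Limits

For $t>0$, let $W^{(t)}=e^{-t}W+\sqrt{1-e^{-2t}}\,\tilde W$, where $\tilde W$ is an independent copy of $W$. Put $Y^{(t)}=AS+\sqrt\Delta\,W^{(t)}$. An algorithm is a measurable map $F(Y,A,\omega)\in\mathbb R^n$ with an independent seed $\omega$.

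**Theorem 1.** *Let $\Delta_n\le(1-\kappa)\Delta_n^*$. There are constants $c,c_r>0$ and sets $\mathcal T=\mathcal T(Y,A)\subset\mathcal X^n$ such that the following hold with $r=c_rk/L$ and $\varrho=s_{\rm gap}\sqrt r/5$.*

*(a) $\mathbb E\mu(\mathcal T^c)\le e^{-ck}$. With probability at least $1-e^{-ck}$, no two points of $\mathcal T$ have Hamming distance in $(r/3,r]$. The largest $\mu$-mass of a Hamming ball of radius $r$ tends to zero in probability.*

*(b) Consider a Markov chain that preserves $\mu$, changes at most $r/2$ coordinates per step, and starts from $\mu$. With probability $1-o(1)$, it stays within Hamming distance $r/3$ of its starting point for $e^{ck/2}$ steps.*

*(c) If $t=t_n\to0$ and $kt\to\infty$, then every algorithm satisfies*
$$\mathbb P\big(\operatorname{dist}(F(Y,A,\omega),\mathcal T)\le\varrho\big)^2\le\mathbb P\big(\|F(Y,A,\omega)-F(Y^{(t)},A,\omega)\|>\varrho\big)+o(1). \tag{4}$$

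The gap in (a) disappears above the threshold. The next statement is proved in Appendix A.

**Proposition 2.** *Let $\Delta_n\ge(1+\kappa)\Delta_n^*$, and let $j\to\infty$ with $j=o(k)$. If $\mathbb E\mu(\mathcal T)\to1$ for some sets $\mathcal T(Y,A)$, then with probability $1-o(1)$ the set $\mathcal T$ contains two points at Hamming distance $(2+o(1))j$.*

**Remark 3.**

- Call $F$ *stable* if the right side of (4) tends to zero for some such $t$. The output of a stable algorithm is at total variation distance $1-o(1)$ from $\mu$.
- If $F$ is $\ell$-Lipschitz in $Y$ with $\ell=o(\sqrt k)$, its mean squared displacement is at most $2\ell^2tm\Delta$. It is stable, as one sees by taking $\ell^2t\to0$.
- If $F$ is a polynomial of degree $d=o(k/L)$ in $Y$ and $\mathbb E\|F\|^2=O(k)$, the Hermite expansion in $W$ bounds that displacement by $O(dtk)$. It is stable, as one sees by taking $dtL\to0$.
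- Theorem 1 does not exclude every polynomial-time algorithm. Obstructions of this kind can be bypassed in some other models (Ma and Schramm, 2025; Zhou et al., 2026).

**Proof of Theorem 1.** Choose $\zeta\in(0,1/2)$ so that
$$(1+3\zeta)\sqrt{1-\kappa}\le1-2\zeta,\qquad 3\zeta s_{\min}/s_{\rm gap}\le1-2\zeta. \tag{5}$$
A constant $\eta\in(0,\zeta)$ will be chosen last. In this proof, constants written $C$ do not depend on $\eta$.

Let $\mathcal B(x)\subset\mathbb R^n$ be the centred box whose $i$th half-width is $\zeta\sqrt{2L}$ if $x_i\ne0$ and $(1+\zeta)\sqrt{2L}$ if $x_i=0$. Let $\mathcal B_0$ be the centred box with all half-widths $\zeta\sqrt{2L}$. With $W(x)=(Y-Ax)/\sqrt\Delta$, define
$$\mathcal T(Y,A)=\Big\{x\in\mathcal X^n:\ \big|\|W(x)\|^2-m\big|\le\eta m,\ \ \operatorname{dist}(A^*W(x),\mathcal B(x))^2\le\eta m\Big\}. \tag{6}$$

We use two Gaussian facts. First, let $w$ be a fixed vector with $\|w\|^2\le vm$, where $v\le2$. Then $A^*w$ has i.i.d. centred Gaussian entries of variance at most $v$. For a centred box $\mathcal B$ with half-widths $\tau_i$,
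$$\mathbb E\operatorname{dist}(A^*w,\mathcal B)^2\le v\sum_ie^{-\tau_i^2/(2v)}. \tag{7}$$
If this bound is $o(m)$, Gaussian concentration shows that the squared distance exceeds $\eta m$ with probability at most $e^{-ck}$.

Second, there is $c'=c'(\zeta)>0$ such that, whenever $r\log(en/r)\le c'm$, the restricted isometry property
$$(1-\zeta)\|d\|^2\le\|Ad\|^2\le(1+\zeta)\|d\|^2\quad\text{for all }\|d\|_0\le r \tag{8}$$
holds with probability at least $1-2e^{-c'm}$ (Baraniuk et al., 2008). We fix $c_r$ small enough for this to apply.

**Lemma 4.** *Assume (8). Let $x\in\mathcal T(Y,A)$ and $x'\in\mathcal T(Y',A)$, where*
$$\operatorname{dist}\big(A^*(Y'-Y)/\sqrt\Delta,\ \mathcal B_0\big)^2\le\eta m.$$
*If $\|x'-x\|_0\le r$, then $\|x'-x\|^2\le9\zeta^{-2}\eta m\Delta$. For small $\eta$, this implies $\|x'-x\|_0\le r/3$.*

*Proof.* Put $d=x'-x$ and $W'(x')=(Y'-Ax')/\sqrt\Delta$. Then
$$\|Ad\|^2=\sqrt\Delta\,\big\langle d,\ A^*W(x)-A^*W'(x')+A^*(Y'-Y)/\sqrt\Delta\big\rangle.$$
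Replace each of the three vectors by the nearest point of its box. This costs at most $3\sqrt{\eta m\Delta}\,\|d\|$.

Recall that $\sqrt{2L\Delta}\le\sqrt{1-\kappa}\,s_{\min}$. If exactly one of $x_i,x_i'$ is zero, then $|d_i|\ge s_{\min}$ and coordinate $i$ contributes at most $(1+3\zeta)\sqrt{1-\kappa}\,s_{\min}|d_i|$. If both are nonzero and they differ, then $|d_i|\ge s_{\rm gap}$ and it contributes at most $3\zeta s_{\min}|d_i|$. By (5), each contribution is at most $(1-2\zeta)d_i^2$.

Now (8) gives $\zeta\|d\|^2\le3\sqrt{\eta m\Delta}\,\|d\|$. The last assertion follows from $\|d\|_0\le\|d\|^2/s_{\rm gap}^2$ and $m\Delta\le Ck/L$. ∎

**Lemma 5.** *Let $\Delta\le1$, and let $X\sim\mu$ be conditionally independent of $S$ given $(Y,A)$. For some $c_0>0$, with probability $1-o(1)$,*
$$\|X-S\|_0\ge c_0k\qquad\text{and}\qquad\|A(X-S)\|^2\ge4c_0m\Delta.$$

The proof is in Appendix B. We now prove the three parts of the theorem.

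*Part (a).* We have $\mathbb E\mu(\mathcal T^c)=\mathbb P(S\notin\mathcal T)$ and $W(S)=W$. Outside probability $e^{-ck}$, we have $\|S\|_0\le2k$ and $|\|W\|^2-m|\le\eta m$. The bound (7) for $\mathcal B(S)$ is then at most
$$4ke^{-\zeta^2L/2}+2ne^{-(1+\zeta)L}=o(k).$$
This proves the first claim. The second is Lemma 4 with $Y'=Y$. For the third, the squared mass of any ball of radius $r$ is at most $\mathbb P(\|X-S\|_0\le2r\mid Y,A)$, and Lemma 5 applies.

*Part (b).* By stationarity and a union bound, with probability $1-o(1)$ all states up to time $e^{ck/2}$ lie in $\mathcal T$. Since $r/3+r/2<r$, the chain cannot cross the gap in (a).

*Part (c).* Let $\hat x$ be a nearest point of $\mathcal T$ to $F$, with $\hat x=0$ if $\mathcal T$ is empty. Given $(A,S,\omega)$, call $w$ *good* if the input $Y=AS+\sqrt\Delta w$ yields
$$\operatorname{dist}(F,\mathcal T)\le\varrho\qquad\text{and}\qquad\|A(\hat x-S)\|^2\ge c_0m\Delta.$$
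Given $(Y,A,\omega)$, the vectors $S$ and $X$ are independent samples from $\mu$. The triangle inequality, Jensen's inequality and Lemma 5 therefore give
$$\mathbb P\big(\|A(\hat x-S)\|^2<c_0m\Delta\big)^2\le\mathbb P\big(\|A(X-S)\|^2<4c_0m\Delta\big)=o(1).$$

Let $E(w,w')$ be the event that $w$ and $w'$ are good and that their outputs differ by at most $\varrho$. Put $q=\mathbb P(E(W,W^{(t)}))$. The Ornstein–Uhlenbeck operator at time $t$ is the square of the self-adjoint operator at time $t/2$. Hence $W$ and $W^{(t)}$ are both good with probability at least $\mathbb P(W\text{ is good})^2$. To prove (4), it remains to show that $q\to0$.

Let $t_0=\zeta^2/10$, and take an even integer $K$ with $t_0\le Kt\le2t_0$. Then $K=o(k)$. Let $W_0,\dots,W_K$ be the stationary Ornstein–Uhlenbeck chain with time step $t$. Given $(A,S,\omega)$, its transition kernel multiplied by $\mathbf 1_E$ defines a bounded self-adjoint operator $M$. The spectral theorem and Jensen's inequality give $\langle1,M^K1\rangle\ge\langle1,M1\rangle^K$. Averaging, and using Jensen's inequality again,
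$$\mathbb P\Big(\bigcap_{j<K}E(W_j,W_{j+1})\Big)\ge q^K. \tag{9}$$

Let $x_j$ be the value of $\hat x$ at $W_j$. Put $U=A(x_0-S)/\sqrt\Delta$ and $\rho=e^{-Kt}$. Outside probability $e^{-ck}$, the following all hold.

- Property (8) holds, and $\|W_0\|^2$ and $\|W_K\|^2$ are within $\eta m$ of $m$.
- For every $j\le K$, $\operatorname{dist}(A^*(W_j-W_0),\mathcal B_0)^2\le\eta m$. Indeed $\|W_j-W_0\|^2\le5t_0m$, and (7) is then at most $ne^{-2L}=o(k)$.
- $|\langle W_K-\rho W_0,U\rangle|\le\sqrt{\eta m}\,\|U\|$, because $W_K-\rho W_0$ is independent of $U$.

Suppose that the event in (9) also occurs. Then $\|x_{j+1}-x_j\|\le3\varrho$, so $\|x_{j+1}-x_j\|_0<r/2$. Induction with Lemma 4 gives $\|x_j-x_0\|_0\le r/3$ for all $j$, and $\|x_K-x_0\|^2\le C\eta m\Delta$. The first condition in (6), applied to $x_K$, together with (8) yields
$$\|W_K-U\|^2\le m+C\sqrt\eta\,m.$$

On the other hand, $\|W_0-U\|^2$ is within $\eta m$ of $m$ by (6), so $\|U\|\le3\sqrt m$. Therefore
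$$\begin{aligned}\|W_K-U\|^2&=\|W_K\|^2+\rho\big(\|W_0-U\|^2-\|W_0\|^2\big)+(1-\rho)\|U\|^2-2\langle W_K-\rho W_0,U\rangle\\&\ge m+(1-e^{-t_0})c_0m-C\sqrt\eta\,m.\end{aligned}$$
These two bounds are incompatible for small $\eta$. Thus $q^K\le e^{-ck}$, and $K=o(k)$ gives $q\to0$. ∎

## 4 Algorithm and performance guarantee

We rescale the data by $G=\sqrt mA$, $y=\sqrt mY$ and $\sigma^2=m\Delta$. For a product law $p=\bigotimes_ip_i$ on $\mathcal X^n$, put
$$Z_p(y,G)=\sum_sp(s)\phi_{\sigma^2}(y-Gs).$$
The first algorithm estimates $Z_p$. Its parameters are
$$\psi=\frac{\kappa}{10(1+\kappa)},\quad \gamma=\min\Big\{\frac\alpha2,\frac{(1-\alpha)\psi^2}4\Big\},\quad T=\Big\lceil\frac3\gamma\Big\rceil,\quad \iota=\frac{\min\{1,\Delta\}}n.$$

Let $\Theta$ be the set of all $\theta=(V_0,\theta_1,\dots,\theta_T)$ such that
$$V_0-\sigma^2\in\{\|s\|^2:s\in\mathcal X^n\},\qquad\theta_t\in\iota\mathbb Z,\qquad\sum_t\theta_t^2\le V_0-\sigma^2.$$
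Then $|\Theta|\le n^C$. Write $V_t=V_0-\sum_{j\le t}\theta_j^2$. A vector $\theta$ is a guess of the norm of the signal and of $T$ adaptively chosen projections of it.

---

**Algorithm 1** (estimate of the partition function). *Input:* $y,G,p$.

For each $\theta\in\Theta$, do the following.

1. Set $u_0=y/\|y\|$, $h_0=G^*u_0$, $\lambda_0=\|y\|/V_0$, $z_0=0$, and
$$q_0(s)=\phi_{V_0}(y)\exp\big(\lambda_0\langle h_0,s\rangle-\lambda_0^2\|s\|^2/2\big).$$
2. For $t=1,\dots,T$:
   - Let $\nu_{t-1}$ be the probability law proportional to $p\,q_{t-1}$, and let $x_{t-1}$ be its mean.
   - By Gram–Schmidt, choose a unit vector $v_t\perp v_1,\dots,v_{t-1}$ with $x_{t-1}\in\operatorname{span}(v_1,\dots,v_t)$. Use a fixed rule in the degenerate case. Let $\Pi_t$ project onto this span, and let $\Pi_t^\perp=I-\Pi_t$.
   - Write the component of $Gv_t$ orthogonal to $u_0,\dots,u_{t-1}$ as $b_tu_t$, with $b_t>0$ and $\|u_t\|=1$.
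   - Set $h_t=\Pi_t^\perp G^*u_t$, $\lambda_t=-b_t\theta_t/V_t$, $z_t=z_{t-1}+\theta_tv_t$, and
$$q_t(s)=q_{t-1}(s)\Big(\frac{V_{t-1}}{V_t}\Big)^{\frac{m-t}2}e^{-\lambda_t^2V_t/2}\exp\big(\lambda_t\langle h_t,s\rangle-\lambda_t^2\|s-z_t\|^2/2\big).$$
3. Set $\hat Z_\theta=\sum_sp(s)q_T(s)$.

*Output:* $\hat Z_p=|\Theta|^{-1}\sum_\theta\hat Z_\theta$.

---

Each $q_t$ factorizes over the coordinates of $s$, so Algorithm 1 takes polynomial time. For the analysis, we define $\nu_T$, $x_T$ and $v_{T+1}$ by the same rules.

The sampler reveals the signal in $2n$ stages. Stage $i\le n$ reveals $S_i\mathbf 1\{|S_i|>s_{\min}\}$, and stage $n+i$ reveals $S_i$. The records of positive prior probability form a tree of bounded degree, whose leaves are the points of $\mathcal X^n$.

Given a record $v$, we have $S=s_v+S'$, where $s_v$ contains the nonzero values already revealed and $S'$ has a product law $p_v$. Let $P(v)$ be the prior probability of $v$, and define
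$$M(v)=P(v)Z_{p_v}(y-Gs_v,G),\qquad\hat M(v)=P(v)\hat Z_{p_v}(y-Gs_v,G).$$
The posterior probability of $v$ is $\mu(v)=M(v)/Z_P$. At a leaf $x$, the value $M(x)=P(x)\phi_{\sigma^2}(y-Gx)$ is explicit.

---

**Algorithm 2** (backtracking sampler). *Input:* $y,G$, a number $\tau\in(0,1]$ and a step limit.

1. Give the edge between $v$ and its parent the weight $\hat M(v)$. Join each leaf $x$ to a common sink by an edge of weight $\tau M(x)$. Compute weights only when they are needed.
2. Starting at the root, repeatedly cross an incident edge chosen with probability proportional to its weight.

*Output:* the leaf from which the sink is first reached, or $0$ if the step limit is exceeded.

---

We need two lemmas. The first is a one-sided, average-case form of the Sinclair–Jerrum argument, proved in Appendix C.

**Lemma 6.** *Let $\mu$ be a probability law on the leaves of a finite tree of depth $H$, and let $\mu(v)$ be the mass below $v$. Give the edge above $v$ a weight $c(v)>0$, with $\sum_vc(v)\le K'$. Join each leaf $x$ to a sink with weight $\tau\mu(x)$, where $\tau\le1$. Let $\varepsilon_0$ be the mass of the leaves whose path from the root contains a non-root vertex with $\mu(v)>Kc(v)$.*

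*If $\varepsilon_1:=\varepsilon_0+\sqrt{HK\tau}\le1/2$, then the exit leaf of the walk has law within $\varepsilon_1$ of $\mu$ in total variation. The expected number of steps is at most $4(K'+1)/\tau$.*

The second lemma is the main estimate. Call a product law $p$ *admissible* if $p_i(0)\ge1-\epsilon$ for all $i$ and one of the following holds.

- **Type I.** Every $p_i$ is supported on $\{0,\pm s_{\min}\}$, and $\Delta\ge(1+\kappa)\Delta_n^*$.
- **Type II.** The expected sparsity $k_p=\sum_i(1-p_i(0))$ satisfies $k_p\ge\bar pk/2$ and $\frac m2\log(1+1/\Delta)\le k_pL/(1+\kappa)$.

Let $\mathbb M$ be the product of Lebesgue measure in $y$ and the Gaussian law of $G$.

**Lemma 7.** *For every product law $p$, $\int\hat Z_p\,d\mathbb M\le1$. For each $D$ there is $C_D$ such that, uniformly over admissible $p$,*
$$\mathbb P\big(Z_p>n^{C_D}\hat Z_p\big)\le n^{-D}$$
*when $S\sim p$ and $y=GS+\sigma W$.*

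**Proof.**

*Step 1: comparison with product weights.* Fix $\theta$ and let $\mathcal F_t$ be generated by $y$ and by all $u_j,b_j,h_j$ with $j\le t$. The vector $v_{t+1}$ is $\mathcal F_t$-measurable. Under $\mathbb M$, with $y$ fixed,
$$G=\sum_{j=0}^tu_jh_j^*+\sum_{j=1}^tb_ju_jv_j^*+G_t, \tag{10}$$
where, given $\mathcal F_t$, the matrix $G_t$ is standard Gaussian on
$$\operatorname{span}(u_0,\dots,u_t)^\perp\otimes\operatorname{span}(v_1,\dots,v_t)^\perp.$$
This follows by induction. Given $\mathcal F_{t-1}$, the vector $b_tu_t=G_{t-1}v_t$ is independent of $G_{t-1}\Pi_t^\perp$. In particular $b_t^2\sim\chi^2_{m-t}$, and then $h_t\sim\mathcal N(0,\Pi_t^\perp)$.

We have $\|s-z_t\|\ge\|\Pi_t^\perp s\|$ and
$$\mathbb E\,e^{-b_t^2\theta_t^2/(2V_t)}=(V_t/V_{t-1})^{(m-t)/2}.$$
Integrating first over $h_t$ and then over $b_t$ gives
$$\mathbb E_{\mathbb M}[q_t(s)\mid\mathcal F_{t-1}]\le q_{t-1}(s). \tag{11}$$
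Since $\int q_0(s)\,d\mathbb M=1$, the first assertion of the lemma follows.

Let $\mathcal C_\theta$ be the set of $s$ such that $\sigma^2+\|s\|^2=V_0$ and, for each $t\le T$, rounding $\langle v_t,s\rangle$ towards zero on $\iota\mathbb Z$ gives $\theta_t$. For fixed data, $v_t$ depends on $\theta$ only through $V_0,\theta_1,\dots,\theta_{t-1}$. Hence the sets $\mathcal C_\theta$ partition $\mathcal X^n$. Write $\theta(S)$ for the label of the set containing $S$.

Put $\tilde V(s)=\sigma^2+\|\Pi_T^\perp s\|^2$. By (10),
$$w(s):=\mathbb E_{\mathbb M}[\phi_{\sigma^2}(y-Gs)\mid\mathcal F_T]=\frac{\exp\big(-\sum_{t=0}^Te_t^2/(2\sigma^2)\big)}{(2\pi)^{m/2}\sigma^{T+1}\tilde V(s)^{(m-T-1)/2}},$$
where $e_0=\langle h_0,s\rangle-\|y\|$ and $e_t=\langle h_t,s\rangle+b_t\langle v_t,s\rangle$ for $t\ge1$.

Let $s\in\mathcal C_\theta$. Since we round towards zero, for $t\ge1$ we have
$$\lambda_tb_t\langle v_t,s\rangle\le-\lambda_t^2V_t,\qquad\sigma^2+\|s-z_t\|^2\le V_t.$$
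Together with $\|y\|=\lambda_0V_0$, this gives, for every $t\ge0$,
$$-\frac{e_t^2}{2\sigma^2}\le\lambda_te_t+\frac{\sigma^2\lambda_t^2}2\le\lambda_t\langle h_t,s\rangle-\frac{\lambda_t^2}2\|s-z_t\|^2-\frac{\lambda_t^2V_t}2.$$
Also $0\le V_T-\tilde V(s)\le2T\iota\|s\|$, so $(V_T/\tilde V(s))^{m/2}\le2$. The prefactors in $q_T$ multiply to $(2\pi)^{-m/2}(V_0\cdots V_T)^{-1/2}V_T^{-(m-T-1)/2}$. We conclude that
$$w(s)\le2(V_0/\sigma^2)^{(T+1)/2}q_T(s)\le n^Cq_T(s)\qquad(s\in\mathcal C_\theta). \tag{12}$$

Let $\mathbb Q_t$ be the measure on $(S,y,G)$ with density $p(s)q_t(s)$ relative to counting measure times $\mathbb M$. It has mass at most one. By (11) and (12), every event $E$ determined by $S$ and $\mathcal F_t$ satisfies
$$\mathbb P(E,\ S\in\mathcal C_\theta)\le n^C\mathbb Q_t(E). \tag{13}$$
Since $|\Theta|\le n^C$, events that are uniformly negligible under $\mathbb Q_t$ are negligible under $\mathbb P$ for the run with $\theta=\theta(S)$.

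*Step 2: typical events.* Outside a negligible event, $\|S\|_0\le2k$, and in type II also $|\|S\|_0-k_p|\le k/L$. We restrict to such $S$ and to the corresponding values of $V_0$. Then $V_0\ge ck/L$ in type I and $V_0\ge ck$ in type II.

Let $\bar s=s_{\min}$ in type I and $\bar s=s_{\max}$ in type II. Define
$$N=kn^{-\gamma},\quad\Lambda=\frac{\bar s^2m}{2V_0},\quad\pi_i=\nu_0(s_i\ne0),\quad\pi_*=e^{-L+\Lambda+2\psi L}.$$
Note that $1/(1+\kappa)=1-10\psi$. Thus $\Lambda\le(1-10\psi)L$ in type I, while $\Lambda\le C$ in type II. In both cases $\pi_*\le e^{-8\psi L}$.

Put $\Pi_0=0$ and $\xi_t=h_t-\lambda_t\Pi_t^\perp S$. We claim that, outside a negligible event, the run with $\theta=\theta(S)$ satisfies
$$\|y\|^2\le(1+1/L)mV_0,\qquad b_t^2\le2m,\qquad\|\xi_t\|_\infty\le L, \tag{14}$$
$$|\langle v_j,S-x_t\rangle|\le L\qquad(0\le t\le T,\ 1\le j\le t+1), \tag{15}$$
$$\sum_i\pi_i^2\le N,\qquad\#\{i:S_i\ne0,\ \pi_i>\pi_*\}\le N. \tag{16}$$

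By (13), we may check these under the measures $\mathbb Q_t$. Under $\mathbb Q_0$, the variables $S\sim p$, $y\sim\mathcal N(0,V_0I_m)$ and $\xi_0\sim\mathcal N(0,I_n)$ are independent. Under $\mathbb Q_t$, the vector $\xi_t$ is conditionally $\mathcal N(0,\Pi_t^\perp)$, and the measure of $b_t^2$ is bounded by the law of $(V_t/V_{t-1})\chi^2_{m-t}$. This gives (14). The conditional law of $S$ given $\mathcal F_t$ under $\mathbb Q_t$ is the product law $\nu_t$. Hoeffding's inequality therefore gives (15).

For (16), work under $\mathbb Q_0$ and condition on a value of $y$ satisfying (14). Then $\lambda_0^2\bar s^2/2\le\Lambda+1\le L$. Since $S_is-s^2/2\le\bar s^2/2$,
$$\pi_i\le2\epsilon\exp\big(\Lambda+1+\sqrt{2L}\,|\xi_{0,i}|\big).$$
Hence $\pi_i\le\pi_*$ whenever $|\xi_{0,i}|\le\psi\sqrt L$. Moreover,
$$\mathbb E\pi_i^2=\mathbb E[\pi_i\mathbf 1\{S_i\ne0\}]\le\epsilon\big(\pi_*+2e^{-\psi^2L/2}\big).$$
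Both quantities in (16) are thus sums of independent $[0,1]$-valued variables with total mean $o(N)$. Since $N\ge\sqrt k$, the Chernoff bound proves (16).

Steps 3 and 4 take place on the event (14)–(16).

*Step 3: the iteration contracts.* Let $d_t=\|\Pi_t^\perp x_t\|=|\langle v_{t+1},x_t\rangle|$. Then $d_0\le s_{\max}\sqrt N$. By (15),
$$|\theta_t|\le d_{t-1}+L,\qquad\|\Pi_tS-x_{t-1}\|\le\sqrt T\,L. \tag{17}$$

Suppose that $d_j\le s_{\max}\sqrt N$ for all $j<t$. Then $V_t\ge V_0-CN\ge ck/L$, and so
$$|\lambda_t|\le CL(d_{t-1}+L)/\sqrt k\le CLn^{-\gamma/2}.$$
We have $\|z_t-\Pi_tS\|\le1$ and $\|x_{t-1}\|_\infty\le s_{\max}$. By (14) and (17), all entries of $\Pi_t^\perp S$, $z_t$ and $h_t$ are $O(L)$.

Passing from $\nu_{t-1}$ to $\nu_t$ therefore multiplies each one-site probability by $\exp(O(L|\lambda_t|))=1+o(1)$. It follows inductively that
$$\nu_t(s_i\ne0)\le2\pi_i,\qquad|x_{t,i}-x_{t-1,i}|\le CL|\lambda_t|\pi_i.$$
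As $\Pi_t^\perp x_{t-1}=0$,
$$d_t\le\|x_t-x_{t-1}\|\le CL|\lambda_t|\sqrt N\le n^{-\gamma/3}(d_{t-1}+L).$$
This closes the induction. By the choice of $T$,
$$d_T\le1,\qquad\nu_T(s_i\ne0)\le2\pi_i,\qquad\|\Pi_Ts\|^2\le CN\quad(s\in\mathcal C_\theta). \tag{18}$$

*Step 4: the remaining overlap.* Define
$$R(s)=\langle\Pi_T^\perp S,s\rangle,\qquad\rho(s)=\frac{R(s)}{\sqrt{\tilde V(S)\tilde V(s)}},\qquad\Xi=\sum_{s\in\mathcal C_\theta}\nu_T(s)\big(1-\rho(s)^2\big)^{-m/2}.$$
We show that $\Xi\le C$. On $\mathcal C_\theta$, (18) gives
$$V_0-CN\le\tilde V(s)\le V_0,\qquad|R(s)-\langle S,s\rangle|\le CN.$$

First consider $|R|\le k/L^4$. Under $\nu_T$, the mean of $R$ is $\langle S,\Pi_T^\perp x_T\rangle$, whose absolute value is at most $1+L$ by (15) and (18). The summands of $R$ are independent and $O(L)$. By (16) and (17), their total variance is at most
$$C\Big(\sum_{i:S_i\ne0}\pi_i+\|x_{T-1}\|^2+L^2\Big)\le CN.$$
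For $4L\le u\le k/L^4$, Bernstein's inequality gives
$$\nu_T(|R|\ge u)\le2e^{-cu^2/(N+Lu)}\le2e^{-cu^2L^3/k}.$$
When $|R|\le k/L^4$, we have $\rho^2\le1/2$, and so $(1-\rho^2)^{-m/2}\le e^{m\rho^2}\le e^{CR^2L^2/k}$. Integrating the tail bound shows that these terms contribute at most $C$ to $\Xi$.

Now consider $|R|>k/L^4$. The number $J$ of indices in both $\operatorname{supp}S$ and $\operatorname{supp}s$ is then at least $ck/L^4$. For $j$ in this range, put $j'=\lceil j-N\rceil=(1-o(1))j$. By (16) and (18),
$$\nu_T(J\ge j)\le\Big(\frac{2ek}{j'}\Big)^{j'}(2\pi_*)^{j'}\le\exp\big(-j(L-\Lambda-3\psi L)\big). \tag{19}$$
It is enough to prove that, when $s\in\mathcal C_\theta$ and $J=j$,
$$-\frac m2\log(1-\rho^2)\le j\big((1-9\psi)L-\Lambda\big). \tag{20}$$
Indeed, (19) and (20) bound the remaining contribution by $\sum_{j\ge1}e^{-6\psi jL}\le1$.

In type I, put $u=s_{\min}^2j\le V_0-\sigma^2$. We have $|\rho|\le(u+CN)/(V_0-CN)$, with $N=o(u)$ and $N=o(\sigma^2)$. Hence
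$$-\log(1-\rho^2)\le\frac{\rho^2}{1-|\rho|}\le\frac{(1+o(1))u^2}{V_0(V_0-u)}\le(1+o(1))\,u\Big(\frac1{\sigma^2}-\frac1{V_0}\Big).$$
Multiplying by $m/2$ gives $(1+o(1))\,j\,\big(s_{\min}^2/(2\Delta)-\Lambda\big)$. This proves (20), because $s_{\min}^2/(2\Delta)\le(1-10\psi)L$.

In type II, recall that $\Lambda\le C$. Suppose first that $j\le(1-\psi)\|S\|_0$. Then $s$ vanishes on a set carrying a fixed fraction of $\|S\|^2$, and $\|s\|=\|S\|$. The Cauchy–Schwarz inequality gives $\rho^2\le1-c$. Also $|\rho|\le Cj/k$, so the left side of (20) is at most $Cj$.

If instead $j>(1-\psi)\|S\|_0$, we use $1-\rho^2\ge\sigma^2/V_0$. The left side of (20) is then at most
$$\frac m2\log(1+1/\Delta)+Ck\le\Big(\frac{1-10\psi}{1-\psi}+o(1)\Big)jL.$$
Since $(1-10\psi)/(1-\psi)<1-9\psi$, (20) holds here as well.

*Step 5: the conditional second moment.* Let $Z_\theta=\sum_{s\in\mathcal C_\theta}p(s)\phi_{\sigma^2}(y-Gs)$. Bayes' rule and (10) give
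$$\mathbb E[\phi_{\sigma^2}(y-Gs)\mid S,\mathcal F_T]=\frac{\mathbb E_{\mathbb M}[\phi_{\sigma^2}(y-Gs)\phi_{\sigma^2}(y-GS)\mid\mathcal F_T]}{w(S)}=w(s)\big(1-\rho(s)^2\big)^{-\frac{m-T-1}2}.$$
Here each of the $m-T-1$ unexposed rows contributes a bivariate Gaussian density at the origin, namely $(2\pi)^{-1}(\tilde V(S)\tilde V(s)-R(s)^2)^{-1/2}$.

The event that $S\in\mathcal C_\theta$ and that the conclusions of Step 2 hold is determined by $(S,\mathcal F_T)$. On it, (12) and Step 4 give $\mathbb E[Z_\theta\mid S,\mathcal F_T]\le n^C\hat Z_\theta$. Applying Markov's inequality and summing over the disjoint events $\{S\in\mathcal C_\theta\}$, we obtain
$$\mathbb P\big(Z_{\theta(S)}>n^{C+D+1}\hat Z_{\theta(S)}\big)\le2n^{-D-1}.$$

Finally, $Z_\theta/Z_p$ is the posterior probability of $\mathcal C_\theta$. Hence
$$\mathbb P\big(Z_{\theta(S)}<n^{-D-1}Z_p/|\Theta|\big)\le n^{-D-1}.$$
Since $\hat Z_{\theta(S)}\le|\Theta|\hat Z_p$, the lemma follows. ∎

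We can now state the guarantee for the sampler.

**Theorem 8.** *Let $\Delta_n\ge(1+\kappa)\Delta_n^*$, and fix $D>0$. For suitable $\tau$ and a suitable step limit, Algorithm 2 runs in time polynomial in $n$. For large $n$, the conditional law $\hat\mu$ of its output given $(Y,A)$ satisfies*
$$\mathbb E\,\|\hat\mu-\mu\|_{\rm TV}\le n^{-D}.$$

**Remark 9.**

- The order of the stages explains the role of $s_{\min}$. While the larger entries are being chosen, the unrevealed small ones act as extra noise and keep $V_0$ of order $k$. The true noise level is felt only at the end, when one magnitude remains.
- The exponent in the running time is large and grows as $\kappa\to0$. We do not claim that the sampler is practical or stable, and we do not treat the window $\Delta_n=(1+o(1))\Delta_n^*$.

**Proof of Theorem 8.** Under each $p_v$, every coordinate is nonzero with probability at most $\epsilon$. From stage $n$ onwards, $p_v$ is of type I. Before stage $n$, each coordinate outside $\operatorname{supp}s_v$ is nonzero with probability at least $\bar p\epsilon$. Also $\frac m2\log(1+1/\Delta)=O(k\log L)$. Hence $p_v$ is of type II whenever $\|s_v\|_0\le2k$.

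Apply Lemma 6 with
$$H=2n,\quad c(v)=\frac{\hat M(v)}{Z_P},\quad K=n^{C_{D+2}},\quad K'=n^{D+2},\quad\tau=\frac{n^{-2D-2}}{HK}.$$
Dividing all weights by $Z_P$ does not change the walk.

The data have density $Z_P$ relative to $\mathbb M$. Lemma 7 and translation invariance in $y$ give
$$\mathbb E\sum_vc(v)=\sum_vP(v)\int\hat Z_{p_v}(y-Gs_v,G)\,d\mathbb M\le2n.$$
Thus $\sum_vc(v)\le K'$ outside probability $2n^{-D-1}$.

Conditionally on the record of $S$ being $v$, the triple $(S-s_v,\,y-Gs_v,\,G)$ follows the model with prior $p_v$. The quantity $\mathbb E\varepsilon_0$ is the probability that $M(v)>K\hat M(v)$ somewhere on the path of $S$. Lemma 7 and a union bound over the stages give $\mathbb E\varepsilon_0\le3n^{-D-1}$.

Take the step limit to be $4n^{D+1}(K'+1)/\tau$. Lemma 6 and Markov's inequality bound the expected total variation error by $Cn^{-D-1}$. Each step makes a bounded number of calls to Algorithm 1. ∎

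**Corollary 10.** *Fix $D>0$.*

*(a) If $\Delta_n\ge(1+\kappa)\Delta_n^*$, the estimator $\mathbb E[S\mid Y,A]$ can be computed in polynomial time with expected squared error at most $n^{-D}$.*

*(b) Under Assumptions 1–3 alone, a deterministic polynomial-time algorithm computes $\log\mathcal Z$ to within $O(\log n)$ with probability at least $1-2n^{-D}$.*

**Proof.** For (a), average $\lceil n^{D+2}\rceil$ independent runs of Algorithm 2, each with error $n^{-D-2}$. The variance and the expected squared bias are both $O(n^{-D-1})$.

For (b), Assumption 3 makes $P$ a law of type II for some $\kappa>0$. Lemma 7 bounds $Z_P/\hat Z_P$. It also gives $\mathbb E[\hat Z_P/Z_P]\le1$, so Markov's inequality bounds the reverse ratio. Finally, $\mathcal Z=m^{m/2}Z_P$. ∎

## 5 Evaluation of the Threshold

Take the Bernoulli–Rademacher prior, for which $P_0$ is uniform on $\{\pm1\}$, and take $\alpha=\delta=1/2$. These values are used in the experiments of Truong (2023). Then $\Delta_n^*=1/\log n$, and Assumption 3 allows every $\beta<2$.

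| Noise variance | Gap in distances | Sampling | $\log\mathcal Z$ to within $O(\log n)$ |
|---|---|---|---|
| $\Delta_n\ge(1+\kappa)/\log n$ | absent | polynomial time | polynomial time |
| $n^{-2+\kappa}\le\Delta_n\le(1-\kappa)/\log n$ | present | local chains are trapped and stable algorithms fail | polynomial time |

The threshold is discontinuous in the prior. Moving any fixed positive part of the mass of $P_0$ to $\pm1/10$ lowers $\Delta_n^*$ by a factor of $100$. These statements are asymptotic, and we report no simulations.

## Appendix A.

This appendix proves Proposition 2.

Fix a set $I$ of $\lceil j/(\epsilon\bar p)\rceil$ coordinates. Let $\mathcal G$ be generated by $(Y,A)$, by the entries of $S$ outside $I$, and by $S_i\mathbf 1\{|S_i|>s_{\min}\}$ for $i\in I$. Let $X$ be a conditionally independent copy of $S$ given $\mathcal G$.

The triples $(X,Y,A)$ and $(S,Y,A)$ have the same law, so both vectors lie in $\mathcal T$ with probability $1-o(1)$. Each has $(1+o_{\mathbb P}(1))j$ entries of magnitude $s_{\min}$ in $I$, and the two vectors agree away from these positions. It remains to show that they share only $o_{\mathbb P}(j)$ of these positions.

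Let $\bar\pi_i=\mathbb P(|S_i|=s_{\min}\mid\mathcal G,(S_l)_{l\ne i})$. By Jensen's inequality, the expected number of shared positions is at most
$$\sum_{i\in I}\mathbb E\bar\pi_i^2=\sum_{i\in I}\epsilon\bar p\,\mathbb E\big[\bar\pi_i\,\big|\,|S_i|=s_{\min}\big].$$
Write $A_i$ for the $i$th column of $A$. On $\{|S_i|=s_{\min}\}$, Bayes' rule gives
$$\bar\pi_i\le2\epsilon\exp\Big(\frac{s_{\min}^2\|A_i\|^2}{2\Delta}+\frac{s_{\min}|\langle A_i,W\rangle|}{\sqrt\Delta}\Big)\le\exp\Big(-\frac{\kappa L}{1+\kappa}+o_{\mathbb P}(L)\Big).$$
Since $\bar\pi_i\le1$, the conditional expectation above tends to zero. It does not depend on $i\in I$, so the sum is $o(j)$. ∎

## Appendix B.

This appendix proves Lemma 5.

Since $\mathcal Z$ is the conditional density of $Y$ given $A$, we have $\mathbb P(\mathcal Z\le e^{-m}\phi_1(Y))\le e^{-m}$. Also $\|Y\|^2\le Cm$ with probability $1-o(1)$. Hence, for a constant $C_1$, with probability $1-o(1)$,
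$$\mu(x)\le e^{C_1m}\Delta^{-m/2}P(x)\qquad\text{for all }x. \tag{21}$$

Condition on a value of $S$ with $|\|S\|_0-k|\le k/L$. Choose $c_1>0$ with $(1-c_1)(1-\alpha)>\delta\beta/2$. If $\|x-S\|_0<c_1k$, then $x$ is nonzero on at least $\|S\|_0-c_1k$ indices of $\operatorname{supp}S$. The prior mass of such vectors is at most
$$2^{\|S\|_0}\epsilon^{\|S\|_0-c_1k}=\exp\big(-(1-c_1-o(1))kL\big).$$
By (21) and Assumption 3, their posterior mass tends to zero.

Every other $x$ has $\|x-S\|^2\ge s_{\rm gap}^2c_1k$. The bound $\mathbb P(\chi_m^2\le um)\le(eu)^{m/2}$ gives
$$\mathbb P\big(\|A(x-S)\|^2<4c_0m\Delta\,\big|\,S\big)\le\Big(\frac{4ec_0m\Delta}{s_{\rm gap}^2c_1k}\Big)^{m/2}.$$
Multiply by the right side of (21) and sum over $x$. The powers of $\Delta$ cancel, and the sum is at most $2^{-m}$ when $c_0\le c_1$ is small enough. ∎

## Appendix C.

This appendix proves Lemma 6.

View the weights as conductances. Let $f(v)$ be the probability that the walk from $v$ reaches the sink before the root, and let $\mathsf C$ be the effective conductance between the root and the sink. We use three standard facts (Lyons and Peres, 2016, Chapter 2).

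- The function $f$ minimizes the Dirichlet energy among functions equal to $0$ at the root and $1$ at the sink.
- The walk from the root exits through the leaf $x$ with probability equal to the unit current on that edge, namely $\tau\mu(x)(1-f(x))/\mathsf C$.
- The expected commute time between the root and the sink is twice the total edge weight divided by $\mathsf C$.

Write $\nabla f(v)$ for the increment of $f$ from the parent of $v$ to $v$. Comparing $f$ with the indicator of the sink gives
$$\sum_vc(v)\nabla f(v)^2\le\tau.$$
Call a leaf good if every non-root vertex on its path has $\mu(v)\le Kc(v)$. The Cauchy–Schwarz inequality along each path yields
$$\sum_{x\text{ good}}\mu(x)f(x)^2\le H\sum_{v:\,\mu(v)\le Kc(v)}\mu(v)\nabla f(v)^2\le HK\tau.$$
Therefore $\bar f:=\sum_x\mu(x)f(x)\le\varepsilon_0+\sqrt{HK\tau}=\varepsilon_1$.

The exit probabilities sum to one, so $\mathsf C=\tau(1-\bar f)\ge\tau/2$. The exit law is at least $\mu(x)(1-f(x))$ at every leaf, and hence is within $\bar f$ of $\mu$ in total variation. The expected exit time is at most $2(K'+\tau)/\mathsf C\le4(K'+1)/\tau$. ∎
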